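# Over-fitting behavior of networks trained with a limited number of linear queries

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network with redundant hidden units can over-fit $n$ samples of Gaussian noise by an amount of order $\log n$. This is a property of the global minimum of the squared error, which training may never reach. This article determines how fast over-fitting can grow with the amount of training. We consider networks of fixed size with unrestricted parameters, a realizable true function, and an input density bounded above and below on a cube. The training algorithm is arbitrary, except that it reads the outputs through $t\le n$ adaptive linear queries, such as components of a gradient. For Gaussian radial basis function networks, we prove that the largest attainable over-fitting is $2\log t$ per redundant unit, up to $O(\log\log n)$. For ReLU networks and one-hidden-layer sigmoidal networks with $t\ge\log n$, it is $O(\log t\cdot\log(e\log n/\log t))$. This order is attained on pure noise in dimension at least two by three ReLU units or two sigmoidal units. In contrast, one inverse multiquadric unit in the plane over-fits pure noise to order $\log n$ after only $\log n$ queries.**

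## I. Introduction

A model selection criterion has to compensate for the reduction of the squared error that comes from fitting noise. In a regular model, this degree of over-fitting is bounded in probability, which leads to the constant penalty of AIC [2]. Networks with redundant hidden units are not regular. Fukumizu [10] and Hagiwara [11] showed that their degree of over-fitting can grow like $\log n$. Hagiwara and Fukumizu [12] located the cause for one Gaussian unit. Functions that are spread over the whole sample over-fit only by $o(\log n)$, so the least squares width must tend to zero. They studied the analogous role of large weights in [13].

These works ask what happens in training, but their theorems concern the global minimum of the error. Under pure noise, that minimum is a narrow spike at an unknown location. An optimizer sees only the errors and derivatives that it has evaluated. It is therefore unclear whether a trained network shows the $\log n$ behavior, or whether it should be penalized for it.

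In this article, we count the number $t$ of linear measurements of the outputs made during training. We determine the largest degree of over-fitting over all algorithms with this budget. The results are listed below. They assume Gaussian noise, an input density bounded above and below on $[0,1]^d$, a fixed architecture containing the true function $f_0$, and $t\le n$.

| Network | Largest degree of over-fitting | Further conditions |
|---|---|---|
| $k$ Gaussian units, of which $f_0$ needs $k_0$ (Theorem 2) | $2(k-k_0)\log t+O(\log\log n)$ | the attaining algorithm starts from $f_0$ |
| ReLU of any depth, or one layer of sigmoidal or elliptical Gaussian units (Theorem 3) | order $\log t\cdot\log\dfrac{e\log n}{\log t}$ | $t\ge\log n$; attained if $d\ge2$, $f_0=0$, and there are enough units to form a ridge |
| one unit $(b_0+\lVert x-\boldsymbol b_1\rVert^2)^{-d/4}$ (Theorem 4) | order $\min(t,\log n)$ | $f_0=0$, $t\to\infty$ |

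For Gaussian networks, the number of queries thus replaces the number of samples. For every network in the first two rows, $n^{o(1)}$ queries give over-fitting $o(\log n)$. This is the conclusion of the key theorem of [12], with the restriction on the functions replaced by a restriction on training.

Two upper bounds follow from standard arguments: order $\log n$ from the pseudo-dimension, and order $t$ from counting degrees of freedom. To our knowledge, nothing better was available for general algorithms, and Theorem 4 shows that nothing better follows from the pseudo-dimension alone. The theory of early stopping in [3] assumes a regular model. Stability bounds [14] require smoothness constants, which diverge as a width shrinks. The bounds for adaptive queries in [17] use noisy answers, whereas our answers are exact.

The query model is that of adaptive sensing [5]. Limits on finding extremes of a random object by queries are known for random graphs [9] and Gaussian fields on trees [1]. For networks, there is the further difficulty, raised at the end of [12], that nearly dependent units with huge weights may cancel. We handle it by a localization lemma. Its closest one-dimensional relatives are the Remez-type inequalities of Borwein and Erdélyi [7] and Darrow's use of gaps between widths to control cancellation [8].

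Section II formulates the problem. Section III gives a general bound for adaptive queries, which Section IV applies to networks. Section V concludes the article. The longer proofs are in the Appendix.

## II. Framework of regression estimation and training

*Assumption 1:* The inputs $X_1,\ldots,X_n$ are i.i.d. with a density on $\Omega=[0,1]^d$ that lies between two positive constants. The outputs are $Y_i=f_0(X_i)+\xi_i$, where the $\xi_i$ are i.i.d. $N(0,1)$ and independent of the inputs.

We write $\mathbf X$, $\mathbf Y$ and $\boldsymbol\xi$ for these sequences, and $\boldsymbol f=(f(X_1),\ldots,f(X_n))$ for a function $f$. With $h=f-f_0$, the degree of over-fitting of $f$ is

$$D(f)=\|\mathbf Y-\boldsymbol f_0\|^2-\|\mathbf Y-\boldsymbol f\|^2=2\langle\boldsymbol\xi,\boldsymbol h\rangle-\|\boldsymbol h\|^2. \tag{1}$$

This is twice the log likelihood ratio. Put $Z(h)=\langle\boldsymbol\xi,\boldsymbol h\rangle/\|\boldsymbol h\|$, with $Z(h)=0$ if $\boldsymbol h=0$. Then

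$$D(f)\le Z^2(h),\qquad D(f)\ge0\ \Longrightarrow\ \|\boldsymbol h\|^2\le4Z^2(h). \tag{2}$$

For $f_0=0$ and an optimal output weight, $D=Z^2$ is the quantity studied in [12].

*Assumption 2:* The network $\widehat f$ is returned by a *$t$-query algorithm*, where $1\le t\le n$. Such an algorithm knows $\mathbf X$ and may be randomized. For $s=1,\ldots,t$, it chooses $\boldsymbol q_s\in\mathbf R^n$ measurably from what it has seen, and receives $\langle\boldsymbol q_s,\mathbf Y\rangle$ exactly. It has no other access to $\mathbf Y$.

Apart from the constant $\sum Y_i^2$, the squared error on a batch is affine in $\mathbf Y$, and so is each of its partial derivatives. Each therefore costs one query. For example, $T$ gradient steps on $p$ parameters cost $pT$ queries. Momentum, line searches, Newton's method, annealing and restarts are covered in the same way.

By Gram–Schmidt orthogonalization, we may assume that the queries are orthonormal. We continue them after step $t$ to an orthonormal basis $\boldsymbol e_1,\ldots,\boldsymbol e_n$. Put $z_s=\langle\boldsymbol e_s,\boldsymbol\xi\rangle$, and let $\mathcal F_s$ be generated by $\mathbf X$, the random seed and $z_1,\ldots,z_s$. Then $\boldsymbol e_s$ is $\mathcal F_{s-1}$-measurable, $z_s$ is $N(0,1)$ and independent of $\mathcal F_{s-1}$, and $\widehat f$ is $\mathcal F_t$-measurable. Let $P_s$ be the orthogonal projection onto the span of $\boldsymbol e_1,\ldots,\boldsymbol e_s$.

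Throughout, $L=\log n$ and $n$ is large. Positive constants $c,C$ may change from line to line. They depend only on $d$, the density bounds, the function class and $f_0$. "With high probability" means with probability tending to one, uniformly over the algorithms concerned. All choices in the proofs are made by fixed measurable rules. A set $A\subset\mathbf R^d$ also denotes the index set $\{i:X_i\in A\}$, whose size is $\#A$. For an ellipsoid $E$, its dilate by $r$ about its center is $rE$.

We use four standard facts.

1. A family of functions or sets defined by a fixed first-order formula in arithmetic operations, inequalities and $\exp$ has finite pseudo-dimension or VC dimension [16].

2. Take a class of finite pseudo-dimension and an index set $S$. Any set of restrictions $\boldsymbol w$ of its members to $S$ with $|S|\max_iw_i^2\le\Lambda$ contains a Euclidean $\epsilon$-net of size at most $(C\Lambda/\epsilon)^C$, for $\Lambda\ge1>\epsilon$ [4][15].

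3. With high probability, all sets $A$ in a fixed family of finite VC dimension satisfy [4][19]
$$cn\operatorname{vol}(A\cap\Omega)-CL\le\#A\le C(n\operatorname{vol}A+L). \tag{3}$$

4. A convex body $K$ contains an ellipsoid $E$, its John ellipsoid, with $K\subset dE$ [6].

Let $\mathcal E$ be the event that (3) holds for all the families used below, and that every $d+1$ inputs span a simplex of volume at least $n^{-C}$. The volume of one such simplex is a constant times a product of $d$ successive distances to affine hulls. It is therefore below $\epsilon$ with probability at most $C\epsilon^{1/d}$. A union bound gives $\mathbf P(\mathcal E)\to1$. From Section IV on, we work on $\mathcal E$.

## III. A probabilistic upper bound under adaptive queries

A union bound over all locations of a spike costs $\log n$. We want to count only the locations that the algorithm has examined. These depend on the noise, so each has to be recorded just before the noise there is revealed.

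Let $\mathcal H$ be a class of functions of finite pseudo-dimension that contains $0$. Let $\mathcal S$ consist of the index sets $A_0\setminus(A_1\cup\cdots\cup A_r)$, where $r\le L$ and each $A_j$ is an ellipsoid or a box. Put $\eta=L^{-4}$ and fix $\Lambda\ge1$.

A *forecast* is a random pair $(\tau,S)\in\{1,\ldots,n+1\}\times\mathcal S$ such that $\{\tau=s,\,S=S'\}\in\mathcal F_{s-1}$ for all $s$ and $S'$. A vector $\boldsymbol w$ *meets* the forecast if $\boldsymbol w=\boldsymbol g1_S$ for some $g\in\mathcal H$, and

$$\|\boldsymbol w\|\le1,\qquad |S|\max_iw_i^2\le\Lambda,\qquad\|P_{\tau-1}\boldsymbol w\|\le\eta. \tag{4}$$

The second condition is a local version of the restriction on the norm in [12]. The third says that $\boldsymbol w$ is almost unexplored before step $\tau$. A *scenario* is an $m$-tuple of forecasts.

*Theorem 1:* Under Assumptions 1 and 2, let $N$ scenarios be given, with $m\le L$ and $\log N\le L^2$. Given $\mathbf X$, the following holds with probability at least $1-2/L$. Suppose that $\boldsymbol w_1,\ldots,\boldsymbol w_m$ meet the respective forecasts of one scenario, that $\|\boldsymbol r\|\le1/n$, and that $\boldsymbol u=\sum_j\boldsymbol w_j+\boldsymbol r$ has norm at most one. Then

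$$\langle\boldsymbol\xi,\boldsymbol u\rangle^2\le2\log N+Cm\log(\Lambda L). \tag{5}$$
□

The proof is deferred to the Appendix.

Suppose that $\mathcal H$ is closed under scaling, and use the single forecast $(1,\Omega)$. For constant $\Lambda$, (5) recovers the $o(\log n)$ bound of [12]. For $\Lambda=n$, it gives the standard bound

$$\sup_{h\in\mathcal H}Z^2(h)\le CL \tag{6}$$

with high probability.

In what follows, $\mathcal H$ consists of the functions $\beta(f-f_0)1_A$. Here $\beta$ is real, $f$ is a network, and $A$ is an ellipsoid with a bounded number of ellipsoids removed.

## IV. Over-fitting behavior of trained networks

### A. Gaussian radial basis function networks

Consider the networks

$$f(x)=\sum_{j=1}^kc_j\exp\{-\|x-\boldsymbol b_{1,j}\|^2/2b_{0,j}\},\qquad c_j\in\mathbf R,\ b_{0,j}>0,\ \boldsymbol b_{1,j}\in\mathbf R^d. \tag{7}$$

The argument also allows each unit a separate width in each coordinate. Let $f_0$ consist of $k_0\le k$ distinct units with nonzero weights. We need two lemmas, both proved in the Appendix. The first says that cancellation cannot move the mass of a network away from its units.

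*Lemma 1:* Fix $k$. On $\mathcal E$, let $K$ be the intersection of $\Omega$ with at most $k$ closed half-spaces. Let $F=\sum_{j\le k}c_je^{-\phi_j}$, where the $\phi_j$ are convex polynomials of degree at most two, and suppose that $\sum_{X_i\in K}F(X_i)^2\le1$. Then the terms can be divided into groups, with sums $F_a$ and associated ellipsoids $G_a$, so that $L/n\le\operatorname{vol}G_a\le L^C$ and

(i) $|F_a|\le n^{-2}$ on $K\setminus G_a$;

(ii) either $n\operatorname{vol}G_a\le L^C$, or $F_a^2\le L^C/(n\operatorname{vol}G_a)$ on $K\cap G_a$.

If $K=\Omega$, then in addition

(iii) $G_a=rE$, where $r\ge1$ and $E$ is the John ellipsoid of a set $\{x\in\Omega:\phi_j(x)\le\theta\}$ of volume at least $1/n$;

(iv) terms whose exponents come from a finite list independent of $n$ all lie in one group, whose ellipsoid contains $\Omega$.

*Lemma 2:* In the supremum norm on $\Omega$, $f_0$ has positive distance from the networks with fewer than $k_0$ units.

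Let $h=\widehat f-f_0$ with $\boldsymbol h\ne0$, and put $\boldsymbol u=\boldsymbol h/\|\boldsymbol h\|$. Apply Lemma 1 on $\Omega$ to the $k+k_0$ terms of $h/\|\boldsymbol h\|$. Order the ellipsoids by increasing volume. Let $\boldsymbol w_a$ be the restriction of $\boldsymbol u$ to $G_a$ with the earlier ellipsoids removed. Then

$$\boldsymbol u=\sum_a\boldsymbol w_a+\boldsymbol r,\qquad\|\boldsymbol r\|\le\frac1n,\qquad\max_iw_{a,i}^2\le\frac{L^C}{n\operatorname{vol}G_a}. \tag{8}$$

The bound on $\boldsymbol r$ follows from (i). The last bound is trivial under the first alternative in (ii). Otherwise, every ellipsoid containing the input in question satisfies the second alternative, and we add the bounds for the groups.

*Counting the groups.* If $k_0\ge1$, then by (iv) the terms of $f_0$ lie in one group. Call it group $0$. Since $G_0\supset\Omega$, (ii) shows that the sum $\widetilde f$ of the units of $\widehat f$ in this group satisfies

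$$\sup_\Omega|\widetilde f-f_0|\le\|\boldsymbol h\|L^C/\sqrt n. \tag{9}$$

Suppose that $D(\widehat f)\ge0$. Then $\|\boldsymbol h\|^2\le CL$ by (2) and (6). By Lemma 2, $\widetilde f$ has at least $k_0$ units, so there are at most $k-k_0$ other groups. The vector $\boldsymbol w_0$ meets the forecast $(1,\Omega)$ with $\Lambda=L^C$. If $k_0=0$, there are at most $k$ groups and we put $\boldsymbol w_0=0$.

*Replacing ellipsoids by boxes.* Let $\mathcal B$ consist of the products of intervals $[i2^{-l},(i+2)2^{-l}]$ with $0\le i<2^l$ and $0\le l\le\log_2n$. Each point lies in at most $(CL)^d$ of these boxes. We claim that $G_a\cap\Omega\subset B_a$ for some $B_a\in\mathcal B$ with $\operatorname{vol}B_a\le C\operatorname{vol}G_a$.

After subtracting a constant, write the exponent in (iii) as $\sum_\ell\phi_{j\ell}(x_\ell)$, where each summand has minimum zero on $[0,1]$. Its sublevel set lies in the box $\prod_\ell\{x_\ell\in[0,1]:\phi_{j\ell}(x_\ell)\le\theta\}$. By convexity, it contains the contraction of this box by $1/d$ about the minimizer. The box thus has volume at most $d^{2d}\operatorname{vol}E$, and all its sides are at least $1/n$. Dilate it by $r$ about the center of $E$ and intersect it with $\Omega$. Enlarging each side by a factor of at most four then gives $B_a$. By (3) and (8),

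$$\#B_a\cdot\max_iw_{a,i}^2\le L^C. \tag{10}$$

*Listing the examined boxes.* Put $\pi_s(B)=\sum_{i\in B}(P_s)_{ii}$. Call $B\in\mathcal B$ *exposed* at the first step $s\le t$ with $\pi_s(B)>\eta^2$. The trace of $P_t$ is $t$, so $\sum_B\pi_t(B)\le(CL)^dt$. Hence at most $tL^C$ boxes are exposed. Any box $B_a$ that is still unexposed after step $t$ is declared exposed at step $t+1$.

List the pairs (step, box) in order of exposure, and pad the list with $(t+1,\emptyset)$ to a fixed length of at most $tL^C$. Every entry is a forecast, because $P_s$ is $\mathcal F_{s-1}$-measurable and $\widehat f$ is $\mathcal F_t$-measurable.

If $\boldsymbol w$ is supported in $B$ and $\|\boldsymbol w\|\le1$, the Cauchy–Schwarz inequality gives $\|P_s\boldsymbol w\|^2\le\pi_s(B)$. Together with (10), this shows that $\boldsymbol w_a$ meets the entry of $B_a$. Let a scenario consist of $(1,\Omega)$ and any $k-k_0$ entries. Then $N\le(tL^C)^{k-k_0}$. By Theorem 1, with high probability $D(\widehat f)\ge0$ implies

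$$Z^2(h)\le2(k-k_0)\log t+C\log L. \tag{11}$$

*Attaining the bound.* For $i\le t$, query a unit $g_i$ centered at $X_i$. Take it so narrow that $\boldsymbol g_i$ is within $n^{-2}$ of the $i$th coordinate vector. Add to $f_0$ the $\min(k-k_0,t)$ units with the largest $|\langle\boldsymbol g_i,\boldsymbol\xi\rangle|$, using $\langle\boldsymbol g_i,\boldsymbol\xi\rangle$ as the weight. Up to $o_P(1)$, $D$ is then the sum of the $\min(k-k_0,t)$ largest of $\xi_1^2,\ldots,\xi_t^2$.

If $t>L^2$, the number of these squares exceeding $2\log t-3\log L$ is binomial with mean at least $cL$. It is therefore at least $k-k_0$ with high probability. If $t\le L^2$, the error term $C\log L$ absorbs the main term. In view of (2) and (11), we have proved the main theorem.

*Theorem 2:* Under Assumption 1, consider the networks (7), and let $f_0$ have $k_0\le k$ distinct units with nonzero weights. For $1\le t\le n$, every $t$-query algorithm satisfies

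$$D(\widehat f)\le2(k-k_0)\log t+C\log\log n$$

with high probability. On the same event, $D(\widehat f)\ge0$ implies

$$\|\widehat{\boldsymbol f}-\boldsymbol f_0\|^2\le8(k-k_0)\log t+C\log\log n.$$

Some $t$-query algorithm, which starts from $f_0$, attains $D(\widehat f)\ge2(k-k_0)\log t-C\log\log n$ with high probability. □

An algorithm with $t=n$ knows all the data, so this case describes the least squares fit. For $k>k_0$, it follows that attaining a fraction $\alpha\in(0,1]$ of the least squares over-fitting requires at least $n^\alpha/L^C$ queries. In particular, the minimum whose width is studied in [12] cannot be found with fewer than $n/L^C$ gradient evaluations.

The theorem also determines the penalty needed for trained networks.

*Corollary 1:* Fix $\bar k>k_0$. Suppose that a $t$-query algorithm returns networks $\widehat f_k$ with $k=0,\ldots,\bar k$ units, and that $D(\widehat f_{k_0})\ge-\log\log n$ with high probability. Let $\widehat k$ minimize $\|\mathbf Y-\widehat{\boldsymbol f}_k\|^2+\lambda_nk$. If

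$$2\log t+C\log\log n\le\lambda_n\le\sqrt n,$$

then $\mathbf P(\widehat k=k_0)\to1$. If $\lambda_n\le2\log t-C\log\log n$, then $\mathbf P(\widehat k>k_0)\to1$ for some such algorithm.

**Proof.** In the first case, Theorem 2 excludes $k>k_0$. For $k<k_0$, repeat the derivation of (9) with normalization $1+\|\boldsymbol h\|$. Lemma 2 gives $\|\boldsymbol h\|^2\ge n/L^C$. By (6), $D(\widehat f_k)\le-n/L^C$, which excludes these $k$ whenever $\lambda_n\le\sqrt n$. For the second case, return $f_0$ for $k=k_0$ and use the attaining algorithm for $k>k_0$. □

### B. Sigmoidal, ReLU and elliptical units

The proof above uses the fact that each input lies in few boxes. Networks that can form thin ridges in arbitrary directions do not have this property, and they follow a different law. Consider a fixed architecture with a linear output and unrestricted parameters, of one of the following types:

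(a) a fully connected ReLU network of any depth;

(b) one hidden layer of logistic or tanh units;

(c) one hidden layer of Gaussian units with arbitrary covariance matrices.

*Theorem 3:* Under Assumption 1, let $f_0$ be realizable by the architecture, and let $\log n\le t\le n$. Put

$$\Psi=\log t\cdot\log\frac{e\log n}{\log t}.$$

Every $t$-query algorithm satisfies $D(\widehat f)\le C\Psi$ with high probability. Suppose also that $d\ge2$, that $f_0=0$, and that the first hidden layer has at least three units in case (a), two in case (b), or one in case (c). Then some $t$-query algorithm attains $D(\widehat f)\ge c\Psi$ with high probability. □

The proof is in the Appendix. The extra factor arises because a ridge through several nearby inputs can still be turned slightly to pass through a more distant one. This can be repeated about $\log(\log n/\log t)$ times, and each repetition gains order $\log t$.

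### C. A unit that over-fits quickly

Finally, let

$$g_{\boldsymbol b}(x)=(b_0+\|x-\boldsymbol b_1\|^2)^{-d/4},\qquad b_0>0. \tag{12}$$

For $d=2$, this is the inverse multiquadric.

*Theorem 4:* Under Assumption 1, let $f_0=0$, $t\le n$ and $t\to\infty$. For the networks $\beta g_{\boldsymbol b}$ with $\beta\in\mathbf R$, every $t$-query algorithm satisfies $D(\widehat f)\le C\min(t,\log n)$ with high probability. Some $t$-query algorithm attains $D(\widehat f)\ge c\min(t,\log n)$ with high probability. □

The unit (12) has comparable squared mass at every scale around its center. The proof in the Appendix exploits this by a greedy descent in a tree, in the manner of [1]. After $\log n$ queries, this unit can over-fit by order $\log n$. A Gaussian unit has the same number of parameters, but can reach only $O(\log\log n)$.

## V. Conclusions and future works

For networks of fixed size under Assumptions 1 and 2, we have determined how fast over-fitting can grow during training. A redundant Gaussian unit gains at most $2\log t+O(\log\log n)$, and this is sharp. The $\log n$ over-fitting of Gaussian, ReLU and one-hidden-layer sigmoidal networks requires polynomially many queries. Theorem 4 shows that this depends on the shape of the unit, and is not a consequence of the number of parameters.

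Several questions remain. Theorem 2 identifies the leading term only when $\log t/\log\log n\to\infty$. Our lower bounds use special algorithms, and plain gradient descent may over-fit much less. Our upper bounds are informative for batch training, but one pass of single-sample learning already uses $n$ queries. Finally, the estimation error is controlled only at the training inputs, and a narrow unit can be large between them.

## References

[1] L. Addario-Berry and P. Maillard, "The algorithmic hardness threshold for continuous random energy models", *Mathematical Statistics and Learning*, **2**, pp.77-101, 2019.

[2] H. Akaike, "Information theory and an extension of the maximum likelihood principle", In *2nd International Symposium on Information Theory*, 1973, pp.267-281.

[3] S. Amari, N. Murata, K.-R. Müller, M. Finke and H. H. Yang, "Asymptotic statistical theory of overtraining and cross-validation", *IEEE Trans. on Neural Networks*, **8**, pp.985-996, 1997.

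[4] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[5] E. Arias-Castro, E. J. Candès and M. A. Davenport, "On the fundamental limits of adaptive sensing", *IEEE Trans. on Information Theory*, **59**, pp.472-481, 2013.

[6] K. Ball, "An elementary introduction to modern convex geometry", In *Flavors of Geometry*, Cambridge University Press, 1997, pp.1-58.

[7] P. Borwein and T. Erdélyi, "Pointwise Remez- and Nikolskii-type inequalities for exponential sums", *Mathematische Annalen*, **316**, pp.39-60, 2000.

[8] D. Darrow, "Sharp Gaussian approximation on the line", arXiv:2612.31705, 2026.

[9] U. Feige, D. Gamarnik, J. Neeman, M. Z. Rácz and P. Tetali, "Finding cliques using few probes", *Random Structures & Algorithms*, **56**, pp.142-153, 2020.

[10] K. Fukumizu, "Likelihood ratio of unidentifiable models and multilayer neural networks", *Annals of Statistics*, **31**, pp.833-851, 2003.

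[11] K. Hagiwara, "On the problem in model selection of neural network regression in overrealizable scenario", *Neural Computation*, **14**, pp.1979-2002, 2002.

[12] K. Hagiwara and K. Fukumizu, "Over-fitting behavior of Gaussian unit under Gaussian noise", In *Proceedings of IJCNN*, 2004.

[13] K. Hagiwara and K. Fukumizu, "Relation between weight size and degree of over-fitting in neural network regression", *Neural Networks*, **21**, pp.48-58, 2008.

[14] M. Hardt, B. Recht and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent", In *Proceedings of ICML*, 2016.

[15] D. Haussler, "Decision theoretic generalizations of the PAC model for neural net and other learning applications", *Information and Computation*, **100**, pp.78-150, 1992.

[16] A. Macintyre and E. D. Sontag, "Finiteness results for sigmoidal 'neural' networks", In *Proceedings of STOC*, 1993, pp.325-334.

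[17] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage", *IEEE Trans. on Information Theory*, **66**, pp.302-323, 2020.

[18] B. Szörényi, "Characterizing statistical query learning: Simplified notions and proofs", In *Proceedings of ALT*, 2009.

[19] V. Vapnik, *Statistical Learning Theory*, John Wiley & Sons, 1998.

## APPENDIX

### Proof of Theorem 1

Fix $\mathbf X$. If each $a_s$ is $\mathcal F_{s-1}$-measurable, then $\exp\sum_{i\le s}(\lambda a_iz_i-\lambda^2a_i^2/2)$ is a martingale. For $b,x>0$, the maximal inequality gives

$$\mathbf P\Big(\exists s:\ \Big|\sum_{i\le s}a_iz_i\Big|>b\sqrt{2x},\ \ \sum_{i\le s}a_i^2\le b^2\Big)\le2e^{-x}. \tag{13}$$

Let $\mathcal W$ be the set of vectors $\boldsymbol g1_S$ of norm at most one, with $g\in\mathcal H$ and $S\in\mathcal S$. Sauer's lemma [4] gives $\log|\mathcal S|\le CL^2$. By fact 2, $\mathcal W$ has an $n^{-2}$-net of size at most $e^{CL^2}$.

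For each difference $\boldsymbol v$ of two net points, apply (13) with $a_i=\langle\boldsymbol e_i,\boldsymbol v\rangle$, $b=3\eta$ and $x=CL^2$. Also, $\|\boldsymbol\xi\|\le2\sqrt n$ except with exponentially small probability. Thus, with probability at least $1-1/L$, all $\boldsymbol w,\boldsymbol w'\in\mathcal W$ and $s\le n$ satisfy

$$\|P_s(\boldsymbol w-\boldsymbol w')\|\le2\eta\ \Longrightarrow\ |\langle\boldsymbol\xi,P_s(\boldsymbol w-\boldsymbol w')\rangle|\le C\eta L. \tag{14}$$

Next, for each $S\in\mathcal S$, fix an $\eta$-net of the vectors $\boldsymbol g1_S$ that satisfy the first two conditions in (4). Enumerate it, with repetitions if necessary, as $\boldsymbol w(S,l)$ for $l\le N'$, where $\log N'\le C\log(\Lambda L)$. For a scenario $(\tau_j,S_j)_{j\le m}$ and indices $l_1,\ldots,l_m$, put

$$\boldsymbol v=\sum_j(I-P_{\tau_j-1})\boldsymbol w(S_j,l_j).$$

The coefficient $\langle\boldsymbol e_s,\boldsymbol v\rangle=\sum_j1_{\{\tau_j\le s\}}\langle\boldsymbol e_s,\boldsymbol w(S_j,l_j)\rangle$ is $\mathcal F_{s-1}$-measurable. Apply (13) with $b=1+4m\eta$ and $x=\log N+m\log N'+\log(2L)$. With probability at least $1-1/L$, every such $\boldsymbol v$ with $\|\boldsymbol v\|\le b$ satisfies $|\langle\boldsymbol\xi,\boldsymbol v\rangle|\le b\sqrt{2x}$.

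Given $\boldsymbol u$ as in the theorem, choose net points $\boldsymbol w_j'$ within $\eta$ of $\boldsymbol w_j$, and form the corresponding $\boldsymbol v$. Then $\|P_{\tau_j-1}\boldsymbol w'_j\|\le2\eta$ and

$$\boldsymbol u-\boldsymbol v=\sum_j(\boldsymbol w_j-\boldsymbol w_j')+\sum_jP_{\tau_j-1}\boldsymbol w_j'+\boldsymbol r.$$

Hence $\|\boldsymbol v\|\le b$. Since $P_n=I$ and $0\in\mathcal W$, (14) applies to every term of both sums. We obtain $|\langle\boldsymbol\xi,\boldsymbol u\rangle|\le b\sqrt{2x}+Cm\eta L$. Squaring gives (5), because $m\eta\le L^{-3}$ and $\log N\le L^2$. □

### Two auxiliary lemmas

*Lemma 3:* Let $T\ge1$ and $|\lambda|\le1$. Let $y=\sum_{j\le k}c_je^{-\psi_j}$, where the $\psi_j$ are convex polynomials of degree at most two with $\psi_j'\ge\lambda$ on $[0,T]$. If $|y|\le M$ on a subset of $[0,1]$ of measure at least $1/2$, then

$$|y(T)|\le CMT^{2^k}e^{-\lambda T}.$$

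**Proof.** Multiplying by $e^{\lambda s}$ and rescaling, we may assume that $\lambda=0$ and $M=1$. With $\partial=d/ds$, we have

$$(\partial+\psi_k')^{2^{k-1}}\cdots(\partial+\psi_2')^2(\partial+\psi_1')\,y=0. \tag{15}$$

Indeed, after the first $j-1$ powers have been applied, the remaining terms have polynomial coefficients of degree less than $2^{j-1}$. The next power removes term $j$.

We prove the following claim by induction on $\nu$. Suppose that $y$ is annihilated by a product of $\nu$ factors $\partial+a$, where each $a$ is affine, nonnegative and nondecreasing on $[0,T]$. Suppose that $|y|\le1$ at points $s_1<\cdots<s_{2^\nu}=s_*$ of $[0,1]$ with gaps at least $\delta$. Then $|y|\le(5T/\delta)^\nu$ on $[s_*,T]$.

For $\nu=0$ we have $y=0$. Otherwise, let $\partial+a$ be the first factor applied, and put $y_1=(\partial+a)y$ and $\alpha=a(s_*)$. For $s<s'$,

$$y(s')=e^{-\int_s^{s'}a}y(s)+\int_s^{s'}e^{-\int_r^{s'}a}y_1(r)\,dr. \tag{16}$$

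On $[s_{2i-1},s_{2i}]$ we have $a\le\alpha$, so the weight multiplying $y_1$ has integral at least $\delta/(1+\alpha)$. Each of these intervals therefore contains a point where $|y_1|\le2(1+\alpha)/\delta$. These $2^{\nu-1}$ points have gaps at least $\delta$. By induction,

$$|y_1|\le\frac{2(1+\alpha)}{\delta}(5T/\delta)^{\nu-1}\quad\text{on }[s_*,T].$$

On $[s_*,T]$ we have $a\ge\alpha$, so the weight has integral at most $\min(T,1/\alpha)\le2T/(1+\alpha)$. Now (16) with $s=s_*$ proves the claim.

Finally, take $\nu=2^k-1$. A set of measure $1/2$ contains $2^\nu$ points with gaps at least $2^{-\nu-2}$. □

*Lemma 4:* If ellipsoids $G,G'$ satisfy $\operatorname{vol}(G\cap G')\ge\epsilon\operatorname{vol}G$, then $G\subset(C/\epsilon)G'$.

**Proof.** By an affine map, let $G$ be the unit ball. The John ellipsoid of $G\cap G'$ has volume at least $c\epsilon$ and semi-axes at most one. All its semi-axes are therefore at least $c\epsilon$. Thus $G'$ contains a ball of radius $c\epsilon$ centered in $G$, and the assertion follows. □

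### Proof of Lemma 1

Put $v=L^2/n$. If $\operatorname{vol}K\le v$, take one group and an ellipsoid of volume $d^dv$ containing $K$. From now on, assume that $\operatorname{vol}K>v$.

*Step 1: an ellipsoid for each term.* Normalize so that $\min_K\phi_j=0$. Let $\theta_j$ be the least $\theta\ge1$ for which $K_j=\{x\in K:\phi_j(x)\le\theta\}$ has volume at least $v$. If $\theta_j>1$, then $\operatorname{vol}K_j=v$. Let $E_j$ be the John ellipsoid of $K_j$, so that $\operatorname{vol}E_j\ge d^{-d}v$. Put $|x|_j=\min\{r:x\in rE_j\}$.

In coordinates where $E_j$ is the unit ball, the coefficients of $\phi_j$ are at most $C\theta_j$ in absolute value. In these coordinates,

$$\phi_j\le C\theta_jr^2,\qquad\|\nabla\phi_j\|\le C\theta_jr\qquad\text{on }rE_j,\ r\ge1. \tag{17}$$

If $x\in K\setminus K_j$, contracting $x$ toward a minimizer by the factor $\theta_j/\phi_j(x)$ gives a point of $K_j\subset dE_j$. Hence

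$$\phi_j(x)\ge\theta_j|x|_j/(3d)\qquad\text{for }x\in K,\ |x|_j>d. \tag{18}$$

*Step 2: the groups.* Let $\Delta_{ij}$ be the least $r\ge1$ with $E_i\subset rE_j$ and $E_j\subset rE_i$. The inclusion $E_i\subset rE_j$ implies $r'E_i\subset r'rE_j$ for $r'\ge1$, so $\Delta_{il}\le\Delta_{ij}\Delta_{jl}$.

By the pigeonhole principle, there is $R=L^{(40d)^p}$, with an integer $0\le p\le k^2$, such that no $\Delta_{ij}$ lies in $(R,R^{40d}]$. Then $\Delta_{ij}\le R$ is an equivalence relation, and its classes are the groups. Label each group by one of its members $a$, and put $G_a=R^5E_a$. The volume bounds and (iii) hold. A fixed exponent has $\theta_j=1$ and a fixed $E_j$ for large $n$, which gives (iv).

Put $\epsilon=R^{-14d}$. Call a group *large* if $\epsilon\operatorname{vol}E_a\ge v$, and *small* otherwise. Small groups satisfy the first alternative in (ii). Every member $j$ of a large group has $\operatorname{vol}E_j\ge R^{-d}\operatorname{vol}E_a>v$, and so $\theta_j=1$.

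Suppose that $b\ne a$, and that either group $b$ is small or $\operatorname{vol}E_b\le\operatorname{vol}E_a$. Then

$$\operatorname{vol}(G_a\cap G_b)\le\epsilon\operatorname{vol}E_a. \tag{19}$$

Indeed, $\operatorname{vol}E_b\le R^{15d}\operatorname{vol}E_a$ in both cases. If (19) failed, the intersection would fill a fraction at least $R^{-34d}$ of each ellipsoid. Lemma 4 would give $\Delta_{ab}\le CR^{34d+5}\le R^{40d}$, a contradiction.

*Step 3: extrapolation within a group.* Let $V_a(M)$ be the volume of $\{x\in K\cap G_a:|F_a(x)|>M\}$. We prove two implications.

(A) If $V_a(M)\le2^{-d-1}\operatorname{vol}E_a$, then $|F_a|\le Mn^{-3}$ on $K\setminus G_a$.

(B) If the group is large and $V_a(M)\le\frac12R^{-13d}\operatorname{vol}E_a$, then $|F_a|\le CM$ on $K\cap G_a$.

For (A), take $x\in K$ with $\rho=|x|_a\ge R^5$. Let $y$ be uniform on $E_a$, and put $x(s)=y+(s/\rho)(x-y)$. For each $s\in[R^4,R^4+1]$, the point $x(s)$ is uniform on a subset of $K\cap G_a$ of volume at least $2^{-d}\operatorname{vol}E_a$. By Fubini's theorem, there is a $y$ for which $|F_a(x(s))|\le M$ on at least half of this interval.

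For every $j$ in the group, (17) gives $\phi_j(y)\le C\theta_jR^2$. Since $|x(R^4)|_j\ge(R^4-1)/R$, (18) gives $\phi_j(x(R^4))\ge c\theta_jR^3$. By convexity, the slope of $\phi_j(x(s))$ is at least $R^{-2}$ for $s\ge R^4$. Apply Lemma 3 with $\lambda=R^{-2}$ and $T=\rho-R^4\ge R^5/2$. It gives $|F_a(x)|\le Me^{-R^2}\le Mn^{-3}$.

For (B), take $x\in K\cap G_a$ and $y$ uniform on $E_a$. Put $x(s)=x+R^{-13}(2-s)(y-x)$ for $0\le s\le2$. For each $s\le1$, this point is uniform on a subset of $K\cap G_a$ of volume at least $R^{-13d}\operatorname{vol}E_a$. Again, some $y$ gives $|F_a(x(s))|\le M$ on half of $[0,1]$. We have $G_a\subset R^6E_j$ and $\theta_j=1$, so (17) bounds the absolute slope of $\phi_j(x(s))$ by $CR^{12-13}\le1$. Apply Lemma 3 with $\lambda=-1$ and $T=2$.

*Step 4: separating the groups.* Put

$$H=\max_a\sup_{K\setminus G_a}|F_a|,\qquad U_a=\sup_{K\cap G_a}|F_a|.$$

Both are finite. The set $\{x\in K:|F(x)|>M\}$ contains at most $M^{-2}$ inputs. By (3), its volume is at most $C(M^{-2}+L)/n$.

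Order the large groups by decreasing volume, and put $M_a=(\epsilon n\operatorname{vol}E_a)^{-1/2}\le1/L$. From $K\cap G_a$, remove the set where $|F|>M_a$, and remove the ellipsoids of all small groups and all later large groups. By (19), the removed volume is at most $C\epsilon\operatorname{vol}E_a$. On what remains,

$$|F_a|\le M_a+\sum_{b\text{ earlier}}U_b+kH.$$

Earlier groups have $M_b\le M_a$. Hence (B) and induction give

$$U_a\le C(M_a+H)\quad\text{for every large group.} \tag{20}$$

Now take any group $a$. From $K\cap G_a$, remove the set where $|F|>1$ and the ellipsoids of the other small groups. The removed volume is at most $C(L^{-1}+\epsilon)\operatorname{vol}E_a$. On what remains, $|F_a|\le C(1+H)$ by (20).

Implication (A) now gives $H\le C(1+H)n^{-3}$. Thus $H\le n^{-2}$, which is (i). Since $M_a\ge n^{-1/2}$, (20) gives $U_a^2\le CM_a^2=CR^{19d}/(n\operatorname{vol}G_a)$. This proves (ii). □

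### Proof of Lemma 2

Suppose that networks with $k_0-1$ units converge uniformly to $f_0$. Restrict them to a segment in $\Omega$ on which the exponents $\omega_1,\ldots,\omega_{k_0}$ of the true units have distinct derivatives. A generic segment has this property.

Each approximating network satisfies (15). Divide each factor by the norm of its three coefficients, and pass to a subsequence. The factors converge to $\kappa_j\partial+a_j$ for $j<k_0$, where $a_j$ is affine and $(\kappa_j,a_j)\ne0$. The limiting product annihilates $f_0$ as a distribution, and hence pointwise.

For each $j$, the identity $a_j=\kappa_j\omega_i'$ holds for at most one $i$. Some $i$ therefore satisfies none of these identities. For this $i$, every factor maps $pe^{-\omega_i}$, with $p$ a nonzero polynomial, to

$$\big(\kappa_jp'+(a_j-\kappa_j\omega_i')p\big)e^{-\omega_i}.$$

The new polynomial is nonzero, by comparison of degrees. We thus obtain a nontrivial relation $\sum_ip_ie^{-\omega_i}=0$ with polynomials $p_i$. By analyticity it holds on the whole line. This is impossible, because the differences of the $\omega_i$ are nonconstant, so one nonzero term dominates at $+\infty$. □

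### Proof of Theorem 3

*Upper bound.* We first check (8) for $h=\widehat f-f_0$. In case (c), Lemma 1 applies directly.

In case (b), $h$ is a constant plus at most $2k$ multiples of logistic functions of affine forms $\ell_j$. Consider a polytope on which the signs of all $\ell_j$ are fixed. There, $h\prod_j(1+e^{-|\ell_j|})$ is a linear combination of at most $4^k$ exponentials of affine forms, and the product lies in $[1,4^k]$.

In case (a), $h$ is affine on each of boundedly many polytopes with boundedly many facets. An affine form $\ell$ is the uniform limit of $(e^{\delta\ell}-1)/\delta$ as $\delta\to0$. On each polytope, $h/\|\boldsymbol h\|$ is therefore within $n^{-2}$ of a combination of two exponentials.

In both cases, apply Lemma 1 on each polytope after dividing by a constant, and pool the ellipsoids. This gives (8) with boundedly many terms.

It remains to bound $\langle\boldsymbol\xi,\boldsymbol w\rangle^2$ for one term $\boldsymbol w$ with ellipsoid $G$. We have $w_i^2\le\Lambda_0/(n\operatorname{vol}G)$, where $\Lambda_0=L^C$. Put $\kappa=\eta/\sqrt{\Lambda_0t}$ and $V_0=L^2/\kappa^2$. Since $t\ge L$, both $1/\kappa$ and $V_0$ are at most $t^C$.

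*Case 1: $n\operatorname{vol}G\ge V_0$.* In this case we consider only ellipsoids $E$ with $n\operatorname{vol}E\ge V_0$. The vectors $\chi_E=1_E/\sqrt{n\operatorname{vol}E}$ have norm at most $C$. Call $E$ exposed at step $s\le t$ if $\langle|\boldsymbol e_s|,\chi_E\rangle\ge\kappa$, where the absolute value is coordinatewise. Let $\tau$ be the first step at which $G$ is exposed, or $t+1$ if there is none. For $s<\tau$ we have $|\langle\boldsymbol e_s,\boldsymbol w\rangle|\le\eta/\sqrt t$, so $\|P_{\tau-1}\boldsymbol w\|\le\eta$.

We now use a counting argument from statistical query theory [18]. At each step, choose a maximal family of exposed ellipsoids whose vectors $\chi_E$ have pairwise inner products at most $\kappa^2/2$. Its size $J$ satisfies

$$J^2\kappa^2\le\Big\|\sum\chi_E\Big\|^2\le CJ+J^2\kappa^2/2,$$

so $J\le C/\kappa^2$.

If $\tau\le t$, maximality gives a member $E$ at step $\tau$ with $\langle\chi_G,\chi_E\rangle>\kappa^2/2$. Then $\#(G\cap E)\ge L^2/2$, and (3) yields

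$$\operatorname{vol}(G\cap E)\ge c\kappa^2\sqrt{\operatorname{vol}G\operatorname{vol}E}.$$

The two volumes thus differ by a factor of at most $C\kappa^{-4}$, and Lemma 4 gives $G\subset C\kappa^{-4}E$. Consequently, $\boldsymbol w$ meets one of the forecasts $(s,C\kappa^{-4}E)$ or the forecast $(t+1,G)$, with $\Lambda=t^C$. There are at most $t^C$ of these. Theorem 1 gives $\langle\boldsymbol\xi,\boldsymbol w\rangle^2\le C\log t$.

*Case 2: $n\operatorname{vol}G<V_0$.* Now $\#G\le M:=CV_0$. Call input $i$ exposed at the first step $s\le t$ with $(P_s)_{ii}>\eta^2/M$. When this case occurs, declare the remaining inputs of $G$ exposed at step $t+1$. List the inputs in order of exposure. By the trace of $P_t$, the list has length at most $t^C$.

Put $V=tV_0/n$. Any increasing sequence of at most $m$ positions in the list defines a scenario as follows. Let $x_j$ be the inputs at these positions, and $\tau_j$ their steps. For $j\le d$, let $\Gamma_j$ be a ball containing $x_j$ and no other input. For $j>d$, let $\Gamma_j$ be the John ellipsoid of $\operatorname{conv}(x_1,\ldots,x_j)$, dilated to volume $V$. The $j$th forecast is

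$$(\tau_j,S_j),\qquad S_j=\Gamma_j\setminus(\Gamma_1\cup\cdots\cup\Gamma_{j-1}).$$

Missing entries are replaced by $(t+1,\emptyset)$. There are at most $t^{Cm}$ scenarios, and $|S_j|\le t^C$.

Choose $x_j$ to be the first listed input of $G$ outside $\Gamma_1,\ldots,\Gamma_{j-1}$, for as long as one exists. For $j>d$, let $v_j$ be the volume of the convex hull. Then $v_j\le V/t$. The dilation factor is at least $(V/v_j)^{1/d}\ge d$, so $\Gamma_j$ contains $x_j$.

Since $x_{j+1}\notin\Gamma_j$, the cone from $x_{j+1}$ over a suitable central section of the John ellipsoid shows that

$$v_{j+1}\ge c\,(V/v_j)^{1/d}v_j.$$

Hence $y_j=\log(V/v_j)\ge\log t$ satisfies

$$y_{j+1}\le(1-1/d)y_j+C\le(1-1/(2d))y_j.$$

On $\mathcal E$ we have $y_{d+1}\le CL$. The selection therefore stops within $m=\lceil C\log(eL/\log t)\rceil$ steps, and then $\boldsymbol w=\sum_j\boldsymbol w1_{S_j}$.

The $j$th summand is supported on at most $M$ inputs, none of which is exposed before $\tau_j$. Its projection by $P_{\tau_j-1}$ has squared norm at most $M\cdot\eta^2/M$. It thus meets its forecast with $\Lambda=t^C$. Theorem 1 gives $\langle\boldsymbol\xi,\boldsymbol w\rangle^2\le Cm\log t\le C\Psi$. With (2), this proves the upper bound.

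*Lower bound.* We use only the first two coordinates of the inputs. For a large constant $B$, put

$$q=\lfloor\sqrt t\rfloor,\qquad\delta=\frac1{nL^B},\qquad W=t^2L^B,$$

$$r_1=t/\sqrt n,\qquad\alpha_1=1,\qquad r_{j+1}=\sqrt{Wr_j},\qquad\alpha_{j+1}=\delta/r_j.$$

Then $n\alpha_jr_j^2=t^2$ and $\log(W/r_j)=2^{1-j}\log(W/r_1)$. Let $J$ be the number of $j\ge1$ with $r_j\le1/W$. Since $\sqrt n\le W/r_1\le W\sqrt n$, we have

$$\frac{L}{4(B+2)\log t}\le2^J\le L.$$

In particular, $(J+1)\log t\ge c\Psi$. For $j\le J$, we also have $r_{j+1}\ge2r_j$ and $\alpha_{j+1}\le\alpha_j/2$.

Let $A_0=[1/4,3/4]^2$ and $\sigma_0=0$. For $j=0,\ldots,J$, query the outputs of $q$ randomly chosen inputs in $A_j$, and let $x_j$ be the one with the largest output. For $j\ge1$, $\sigma_j$ denotes the slope of $x_j-x_0$, and

$$A_j=x_0+\{(a,b):r_j<a\le2r_j,\ |b/a-\sigma_{j-1}|\le\alpha_j\}.$$

These $J$ regions are disjoint, lie in the unit square, and have area $3t^2/n$. By (3), each contains at least $ct^2$ inputs. For $j\ge1$, we sample only among inputs that were not queried in $A_0$, which still leaves $ct^2$ choices. All queried outputs are then fresh.

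The total number of queries is $(J+1)q\le t$. Each chosen output exceeds $\sqrt{\log q}$ except with probability at most $e^{-q^{1/3}}$. With high probability, all of them do.

Let $\ell(x)$ be the signed vertical distance from the line through $x_0$ with slope $\sigma_J$. For $1\le j\le J$,

$$|\ell(x_j)|\le2r_j\cdot2\alpha_{j+1}=4\delta.$$

We claim that, with high probability, every other input has $|\ell|>\delta L^2$. Given inputs in $\mathcal E$, symmetry shows that any particular chain $x_0,\ldots,x_J$ is chosen with probability at most $(cn)^{-1}(ct^2)^{-J}$. The expected number of pairs consisting of a possible chain and a further input with $|\ell|\le\delta L^2$ is at most $n(Ct^2)^J\cdot Cn\delta L^2$. The failure probability is therefore at most $C^{J+1}L^{2-B}+o(1)$, where this $C$ does not depend on $B$. Since $2^J\le L$, a large $B$ proves the claim.

Let $g=\psi(\ell/\delta)$, where $\psi(s)$ is, in the three cases respectively,

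$$(1-|s|/8)_+,\qquad\frac1{1+e^{-s-5}}-\frac1{1+e^{-s+5}},\qquad e^{-s^2/32}.$$

The first function needs three ReLU units and passes unchanged through later layers. The third is approximated arbitrarily well on $\Omega$ by a nondegenerate Gaussian unit. In each case, $g\in[1/2,1]$ on the chain and $|g|\le1/n$ at the other inputs. With high probability,

$$\langle\boldsymbol g,\mathbf Y\rangle\ge\tfrac12(J+1)\sqrt{\log q}-2,\qquad\|\boldsymbol g\|^2\le J+2.$$

Taking $\widehat f=\frac14\sqrt{\log q}\,g$ gives $D(\widehat f)\ge(J+1)(\log q)/16\ge c\Psi$. □

### Proof of Theorem 4

If $t<n$, choose $\boldsymbol e_{t+1}$ so that $\widehat{\boldsymbol f}$ lies in the span of $\boldsymbol e_1,\ldots,\boldsymbol e_{t+1}$. Then $D(\widehat f)\le\sum_{s\le t+1}z_s^2$. Together with (6), this proves the upper bound.

For the lower bound, fix an integer $J$ and a number $\lambda\le1/(6J)$. In a cube $Q$ of side $r$, let $A_Q$ be a corner cube of side $r/3$. In the opposite corner cube of side $r/3$, place $J$ children of side $\lambda r$ at mutual distances at least $r/(6J)$. Repeat this construction, starting from $Q_0=\Omega$. All the sets $A_Q$ are disjoint. Put

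$$m=\Big\lfloor\min\Big(\frac tJ,\ \frac{L}{2d\log(1/\lambda)}\Big)\Big\rfloor.$$

Then $n\lambda^{dm}\ge\sqrt n$. By (3), $\#A_Q$ is of order $nr^d$ down to depth $m$.

For $l=1,\ldots,m$, query $\boldsymbol e_Q=1_{A_Q}/\sqrt{\#A_Q}$ for each child $Q$ of $Q_{l-1}$. Let $Q_l$ be the child with the largest answer $\zeta_l$. The answers $z_{l,1},\ldots,z_{l,J}$ are i.i.d. $N(0,1)$ over all levels.

Let $g$ be the unit (12) with $b_0=\lambda^{2m}$ and with its center in a child of $Q_m$. Summing (3) over dyadic shells gives $\|\boldsymbol g\|^2\le Cnm\log(1/\lambda)$.

On $A_{Q_l}$, the distance to the center lies between $\lambda^l/3$ and $\sqrt d\,\lambda^l$. On a sibling $Q$ of $Q_l$, it is at least $\lambda^l/(6J\lambda)$. Therefore

$$c\sqrt n\le\langle\boldsymbol g,\boldsymbol e_{Q_l}\rangle\le C\sqrt n,\qquad0\le\langle\boldsymbol g,\boldsymbol e_Q\rangle\le C(J\lambda)^{d/2}\sqrt n,$$

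with $c$ and $C$ independent of $J$ and $\lambda$. It follows that

$$\frac{\langle\boldsymbol g,P_{Jm}\boldsymbol\xi\rangle}{\sqrt n}\ge\sum_{l=1}^m\Big(c\zeta_l^+-C\zeta_l^--C(J\lambda)^{d/2}\sum_{i=1}^J|z_{l,i}|\Big).$$

The summands are i.i.d. Choose first $J$ large and then $\lambda$ small, so that their mean is positive. Given the answers, $\langle\boldsymbol g,(I-P_{Jm})\boldsymbol\xi\rangle$ is centered normal with variance at most $\|\boldsymbol g\|^2$.

By the law of large numbers, there is $c_1>0$ such that $Z(g)\ge c_1\sqrt m$ with high probability. The output $\widehat f=c_1\sqrt m\,g/\|\boldsymbol g\|$ then satisfies $D(\widehat f)\ge c_1^2m\ge c\min(t,\log n)$. □
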